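\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\algnewcommand\INPUT{\item[\textbf{INPUT:}]}
\algnewcommand\OUTPUT{\item[\textbf{OUTPUT:}]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{asp}{Assumption}
\newtheorem{defn}{Definition}

\title{Minimax rates for network change point localisation\\ under node and edge local differential privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

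\begin{document}
\maketitle

\begin{abstract}
We study the localisation of multiple change points in a sequence of networks released under local differential privacy (LDP). For bipartite networks with $n_1$ users and $n_2$ items under node LDP, Li, Berrett and Yu (2022) left a gap of order at least $\sqrt{n_2}$ between the necessary and the sufficient signal-to-noise ratio. We close this gap, and show that the answer depends on whether users may reuse their own randomness over time. If they may, as the original definition allows, a new mechanism removes all polynomial dependence on $n_2$. It attains the phase transition up to constants once $n_1$ exceeds a polylogarithmic quantity, and up to logarithmic factors otherwise. For non-interactive mechanisms we determine the phase transition up to constants for all $n_1$ and $n_2$, and a factor $\sqrt{n_2}$ is unavoidable. We also derive minimax localisation rates, and remove the logarithmic gap under edge LDP. All procedures run in nearly linear time.
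\end{abstract}

\section{Introduction}

Purchase records, viewing histories and contact lists are networks whose entries belong to individuals. When such a network is recorded repeatedly, an analyst may want to know when its distribution changed, while the individuals may be unwilling to reveal their connections. Local differential privacy (LDP) addresses this by having each record randomised before it leaves its owner \cite{DJW,Warner}.

Network change point localisation under LDP was introduced by Li, Berrett and Yu \cite{LBY}, building on the non-private theory in \cite{WYR}. Consider $T$ bipartite networks with $n_1$ users, $n_2$ items and sparsity $\rho$, whose changes have normalised size $\kappa_0$ and spacing $\Delta$. Under node LDP at level $\alpha$, Lemma~2 and Theorem~4 of \cite{LBY} state that, for any $\xi>0$, consistent localisation is
\begin{equation}\label{eq:old}
\begin{aligned}
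&\text{impossible if} && \kappa_0^2\rho^2\Delta\alpha^2\lesssim n_1^{-1/2},\\
&\text{possible if} && \kappa_0^2\rho^2\Delta\alpha^2\gtrsim \max\{\sqrt{n_2/n_1},\,n_2/n_1\}\log^{2+\xi}(Tn_1n_2).
\end{aligned}
\end{equation}
The authors posed the gap as an open problem, and anticipated that interaction within a single network would not help. Under edge LDP their bounds differ by a factor $\log^{2+\xi}(T)$.

We know of no later improvement of \eqref{eq:old}. Other work on locally private change points treats online regression \cite{BY} or a single change between two known distributions \cite{Yadav}, and recent work on local node privacy treats static graphs \cite{RSWZ}. In hypothesis testing, shared randomness and interaction are known to improve rates for discrete distributions \cite{ACT1,ACFST,BB} and for Gaussian signals \cite{ACT2,CCV}, under privacy or communication constraints. These results suggest a separation in our problem, but they do not cover it. Here each user has a different unknown distribution, and the entries of a row are dependent in an arbitrary way that may vary over time.

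Writing $L=\log(T/\Delta)$, our contributions are as follows.

$\bullet$ Under node LDP as defined in \cite{LBY}, we show that the phase transition is at
\[
\kappa_0^2\rho^2\Delta\alpha^2\asymp\sqrt{L/n_1}
\]
whenever $n_1\ge L\log^4(2n_1n_2)$. For smaller $n_1$ we locate it up to logarithmic factors (Lemma~\ref{lem:lower} and Theorem~\ref{thm:main}). Each user samples some columns once and keeps the sample, so no communication between users is needed.

$\bullet$ For non-interactive mechanisms, the transition is at $\kappa_0^2\rho^2\Delta\alpha^2\asymp\sqrt{n_2L/n_1}+L/n_1$, for all $n_1$ and $n_2$ (Lemma~\ref{lem:lower} and Theorem~\ref{thm:ni}). Interaction within each network does not remove the factor $\sqrt{n_2}$ (Lemma~\ref{lem:snap}), which confirms the expectation of \cite{LBY} up to logarithmic factors.

$\bullet$ Under edge LDP on $n$ nodes, the transition is at $\kappa_0^2\rho^2\Delta\alpha^2\asymp\sqrt L/n+L/n^2$ (Lemma~\ref{lem:lower} and Theorem~\ref{thm:edge}).

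$\bullet$ We find the minimax localisation error up to constants in all three settings, assuming in the first that $n_1\ge L^3$ and that $n_2$ is at most polynomial in $n_1$.

\medskip\noindent\textbf{Notation}\quad Let $[q]=\{1,\dots,q\}$. We write $\|\cdot\|$ for the Euclidean or Hilbert norm, and $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_\infty$ for the Frobenius and entrywise maximum norms. For $u\in\R^q$ and $\cH\subset[q]$, the vector $u_\cH$ equals $u$ on $\cH$ and zero elsewhere. A random vector $Y$ is called \emph{sub-Gaussian} if $\E e^{\ip{u}{Y-\E Y}}\le e^{\|u\|^2/2}$ for all $u$. Total variation distance and Kullback--Leibler divergence are denoted by $\TV$ and $\KL$. The letters $c,C,C_0,\dots$ denote positive absolute constants.

\subsection{Problem setup}

We use the two models of \cite{LBY}.

\begin{defn}[Network models]
An inhomogeneous Bernoulli network (IBN) is a symmetric random matrix $A\in\{0,1\}^{n\times n}$ with independent entries $\{A_{ij}:i\le j\}$; in this case we set $n_1=n_2=n$. A bipartite IBN is a random matrix $A\in\{0,1\}^{n_1\times n_2}$ with independent rows.
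\end{defn}

\begin{asp}\label{asp}
The matrices $A(1),\dots,A(T)$ are independent IBNs, or independent bipartite IBNs, whose means $\Theta(t)$ satisfy $\|\Theta(t)\|_\infty\le\rho\le1$. For some $K\ge0$ and $1=\eta_0<\eta_1<\dots<\eta_{K+1}=T+1$, the mean is constant on each $[\eta_{k-1},\eta_k)$, and
\[
\min_{k\in[K+1]}(\eta_k-\eta_{k-1})\ge\Delta,\qquad \min_{k\in[K]}\|D_k\|_{\mathrm F}\ge\kappa_0\rho\sqrt{n_1n_2}>0,
\]
where $D_k=\Theta(\eta_k)-\Theta(\eta_k-1)$ and $\Delta$ is a positive integer.
\end{asp}

Let $\mathcal P$ be the class of distributions satisfying Assumption~\ref{asp} in the model under consideration. Only the means have to be constant between change points. An estimator $\widehat\eta_1\le\dots\le\widehat\eta_{\widehat K}$ is consistent if, with probability tending to one, $\widehat K=K$ and $\max_k|\widehat\eta_k-\eta_k|=o(\Delta)$.

\section{Local privacy constraints for networks}\label{sec:privacy}

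Fix $\alpha\in(0,1]$. Each network is divided into $N$ records, each with its own owner. At time $t$ the owners report in a fixed order. Owner $i$, holding the record $x$ and given all earlier reports $z$, releases $Z_i(t)\sim Q_i^{(t)}(\cdot\,|\,x,z)$ in a standard Borel space. We require
\begin{equation}\label{eq:ldp}
Q_i^{(t)}(\cdot\,|\,x,z)\le e^\alpha Q_i^{(t)}(\cdot\,|\,x',z)\quad\text{for all }i,t,x,x',z.
\end{equation}

\subsection{Edge privacy}

\begin{defn}[Edge $\alpha$-LDP]
For IBNs, the records are the $N=n(n+1)/2$ entries $A_{ij}(t)$ with $i\le j$. The class $\Q^{\mathrm{edge}}$ consists of all mechanisms satisfying \eqref{eq:ldp}.
\end{defn}

\subsection{Node privacy in bipartite networks}

\begin{defn}[Bipartite node $\alpha$-LDP]
For bipartite IBNs, the records are the $N=n_1$ rows. The class $\Q^{\mathrm{node}}$ consists of all mechanisms satisfying \eqref{eq:ldp}. In its subclass $\Q^{\mathrm{snap}}$, each $Q_i^{(t)}$ depends on $z$ only through the reports $Z_1(t),\dots,Z_{i-1}(t)$ on the same snapshot. In the non-interactive subclass $\Q^{\mathrm{ni}}$, it does not depend on $z$.
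\end{defn}

The classes $\Q^{\mathrm{edge}}$ and $\Q^{\mathrm{node}}$ are those of \cite[Definitions 3 and 4]{LBY}, and the node mechanism of that paper lies in $\Q^{\mathrm{ni}}$. Channels in $\Q^{\mathrm{ni}}$ may differ across users and times, but they share no randomness. In $\Q^{\mathrm{node}}$, a user can draw a seed independently of the data, include it in the first report, and reuse it afterwards. This is the only form of interaction that our mechanism needs.

\section{Fundamental limits}\label{sec:lower}

Our results can all be expressed through
\[
S=\kappa_0^2\rho^2N\Delta\alpha^2\qquad\text{and}\qquad \I(p)=\frac{S^2}{S+p},
\]
where $p$ is an effective dimension. The classes of mechanisms and their dimensions are
\begin{equation}\label{eq:settings}
(\Q,p)\in\big\{(\Q^{\mathrm{edge}},\,n(n+1)/2),\ (\Q^{\mathrm{node}},\,n_1),\ (\Q^{\mathrm{ni}},\,n_1n_2)\big\}.
\end{equation}

\begin{lemma}\label{lem:lower}
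Let $\kappa_0\le1/5$ and $T\ge4\Delta$. There is an absolute constant $c>0$ such that the following hold in each setting in \eqref{eq:settings}.

(a) If $\I(p)\le c\log(T/\Delta)$, then $\inf_{Q\in\Q}\inf_{\widehat K}\sup_{P\in\mathcal P}\mP_{P,Q}(\widehat K\ne K)\ge1/4$.

(b) Let $1\le\bar K\le T/(4\Delta)$ be an integer and let $r=\lfloor\Delta\min\{1,\,c\log(\bar K+1)/\I(p)\}\rfloor$. Then
\[
\inf_{Q\in\Q}\ \inf_{\widehat\eta}\ \sup_{P\in\mathcal P:\,1\le K\le\bar K}\mP_{P,Q}\Big(\widehat K\ne K\ \text{ or }\ \max_k|\widehat\eta_k-\eta_k|\ge r/2\Big)\ge1/4.
\]
\end{lemma}

Since $\I(p)\asymp\min\{S,S^2/p\}$, part (a) gives the infeasibility regime
\begin{equation}\label{eq:infeasible}
S\lesssim\sqrt{pL}+L.
\end{equation}
Outside this regime, part (b) bounds the localisation error from below, up to rounding, by a multiple of
\begin{equation}\label{eq:rate}
\Delta\log(K+1)\Big(\frac1S+\frac p{S^2}\Big).
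\end{equation}
In this notation, the infeasibility regimes in \cite{LBY} read $S\lesssim\sqrt N$. Our proofs do not use those results.

The difficult case is $\Q^{\mathrm{ni}}$. As in \cite{ACT1}, the prior must be chosen after the channels. It must also be supported on valid distributions of binary rows and, to yield the factor $L$, it must control exponential moments. We obtain it by exponentially tilting the uniform distribution on the hypercube (Lemma~\ref{lem:tilt}). The tilted measure keeps most of its entropy, yet the features seen by the channels have small sub-Gaussian fluctuations under it. This step is inspired by the entropy-efficient decompositions of Eldan \cite{Eldan}; see also \cite{EM}.

The same prior handles interaction within a snapshot.

\begin{lemma}\label{lem:snap}
Let $\kappa_0\le1/5$ and $T\ge4\Delta$. There is an absolute constant $c>0$ such that, if $\kappa_0^2\rho^2\Delta\alpha^2\le c\sqrt{n_2/n_1}$, then $\inf_{Q\in\Q^{\mathrm{snap}}}\inf_{\widehat K}\sup_{P\in\mathcal P}\mP_{P,Q}(\widehat K\ne K)\ge1/4$.
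\end{lemma}

\section{Optimal private change point algorithms}\label{sec:upper}

Each of our mechanisms turns $A(t)$ into a sub-Gaussian vector $Y(t)\in\R^q$, and one algorithm serves for all of them. Throughout this section, $\Delta\ge10$, $\delta\in(0,1/2]$ is an error probability, and
\[
h=\lfloor\Delta/10\rfloor,\qquad\lambda=\log\frac{320\,T}{\Delta\delta},\qquad\tau=\sqrt{2\lambda}.
\]
For fixed $\delta$ and $T\ge4\Delta$ we have $\lambda\asymp L$.

Let $\bar Y_m$ be the average of $Y(t)$ over the block $I_m=\{(m-1)h+1,\dots,mh\}$. For $m\le m'$, put
\[
U_{m,m'}=\sqrt{h/2}\,(\bar Y_{m'+1}-\bar Y_{m-1}),\qquad V_{m,m'}=\sqrt{h/2}\,(\bar Y_{m'+2}-\bar Y_{m-2}).
\]
Given $\G\subset[q]$ and $s\in[q]$, define $v_1(u)=u_\G/\|u_\G\|$ and $v_2(u)=u_{\cH(u)}/\|u_{\cH(u)}\|$. Here $\cH(u)$ indexes $s$ coordinates of $u$ that are largest in absolute value, and $0/0=0$. Let
\[
\psi_{m,m'}=\max_{j\in\{1,2\}}\ip{v_j(U_{m,m'})}{V_{m,m'}},
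\]
and let $\widehat v_{m,m'}$ be a direction $v_j(U_{m,m'})$ attaining the maximum.

\begin{algorithm}[ht]
\caption{Projected block scan. PBS$(\G,s)$}\label{alg}
\begin{algorithmic}
\INPUT $Y(1),\dots,Y(T)\in\R^q$, $\Delta$, $\delta$, $\G\subset[q]$, $s\in[q]$
\State $\mathcal F\gets\{m:\ 3\le m\le\lfloor T/h\rfloor-4,\ \psi_{m,m}>\tau\}$
\For{$m\in\mathcal F$ such that $\{m-4,\dots,m-1\}\cap\mathcal F=\emptyset$}
\State $v\gets\widehat v_{m,m+2}$, \quad $y\gets\ip{v}{\bar Y_{m-2}+\bar Y_{m+4}}/2$
\State record a minimiser over $t\in I_m\cup I_{m+1}\cup I_{m+2}$ of $\sum_{u=(m-1)h+1}^{t-1}\{\ip{v}{Y(u)}-y\}$
\EndFor
\OUTPUT The recorded times, in increasing order.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} combines the sample splitting of \cite{WYR} with projection on an estimated direction, as in \cite{WS}. It takes $O(Tq\log(2q))$ operations. Like the procedure in \cite{LBY}, it is tuned using $\Delta$. It needs neither $\kappa_0$ nor $\rho$, and uses a single sequence of networks.

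\subsection[Edge LDP]{Edge $\alpha$-LDP}

Following \cite{LBY}, we use randomised response \cite{Warner}. Independently for each $t$ and $i\le j$, let $A'_{ij}(t)$ equal $A_{ij}(t)$ with probability $e^\alpha/(1+e^\alpha)$ and $1-A_{ij}(t)$ otherwise. Set $Y(t)=(2A'_{ij}(t))_{i\le j}$, so that $q=N$.

\begin{thm}\label{thm:edge}
Let the IBNs $A(t)$ satisfy Assumption~\ref{asp}. There is an absolute constant $C$ such that, if $S\ge C(\sqrt{N\lambda}+\lambda)$, then with probability at least $1-\delta$ the output of \textup{PBS}$([q],1)$ satisfies
\[
\widehat K=K\quad\text{and}\quad\max_k|\widehat\eta_k-\eta_k|\le C\Delta\log\Big(\frac{K+1}\delta\Big)\Big(\frac1S+\frac N{S^2}\Big).
\]
\end{thm}

This matches \eqref{eq:infeasible} and \eqref{eq:rate}. For comparison, Theorem~3 of \cite{LBY} requires $S\gtrsim n\log^{2+\xi}(T)$ and gives an error of order $\Delta\log(T)\{S^{-1/2}+n\sqrt{\log T}/S\}$. The form of our rates has non-private precedents. The boundary $\sqrt{pL}+L$ was found for multiple Gaussian mean changes in \cite{PCV}, the term $p/S^2$ appears for a single change in \cite{WangShao}, and sharp univariate localisation is studied in \cite{VFLR}.

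\subsection[Bipartite node LDP]{Bipartite node $\alpha$-LDP}

Our basic channel is the Gaussian version \cite{AFT} of the half-space mechanism in \cite{DJW}. Let $a=(e^\alpha-1)/(e^\alpha+1)$. Given a unit vector $x$, the channel releases a vector with density
\begin{equation}\label{eq:channel}
z\mapsto\phi(z)\{1+a\,\mathrm{sign}\ip zx\},
\end{equation}
where $\phi$ is the standard Gaussian density. To sample it, draw a standard Gaussian vector and choose its overall sign so that it points towards $x$ with probability $(1+a)/2$. The channel is $\alpha$-LDP because $(1+a)/(1-a)=e^\alpha$.

Each user $i$ has a list of \emph{slots} $u$. A slot carries a column $j_{iu}\in[n_2]$ and a weight $w_u$, where $\sum_uw_u=1$. At time $t$ the user applies \eqref{eq:channel} to the unit vector with coordinates
\begin{equation}\label{eq:slots}
x_u=\sqrt{w_u}\,\{2A_{i,j_{iu}}(t)-1\}.
\end{equation}
We let $Y(t)$ be the concatenation of the $n_1$ released vectors, divided by two.

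\medskip\noindent\textbf{A non-interactive mechanism.} Give each user one slot per column, with weight $1/n_2$. This mechanism lies in $\Q^{\mathrm{ni}}$ and has $q=n_1n_2$.

\begin{thm}\label{thm:ni}
Let the bipartite IBNs $A(t)$ satisfy Assumption~\ref{asp}, and use the non-interactive mechanism. There is an absolute constant $C$ such that, if $S\ge C(\sqrt{n_1n_2\lambda}+\lambda)$, then with probability at least $1-\delta$ the output of \textup{PBS}$([q],1)$ satisfies
\[
\widehat K=K\quad\text{and}\quad\max_k|\widehat\eta_k-\eta_k|\le C\Delta\log\Big(\frac{K+1}\delta\Big)\Big(\frac1S+\frac{n_1n_2}{S^2}\Big).
\]
\end{thm}

By Lemma~\ref{lem:lower}, both the condition and the rate are optimal over $\Q^{\mathrm{ni}}$. In particular, the term $n_2/n_1$ in \eqref{eq:old} is not needed even without interaction.

\medskip\noindent\textbf{A mechanism with persistent samples.} Suppose that each user picked one column at random and reported on it at all times. The expected squared size of a change in $\E Y(t)$ would be the same as above, but the dimension would fall from $n_1n_2$ to $n_1$. However, a change confined to a few entries would usually be missed. We therefore add samples of geometrically growing sizes, in the spirit of level-set subsampling for data streams \cite{IW}. A change that escapes the single column then appears in a few of the added slots, where it can be found at a logarithmic cost.

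Fix an integer $b\ge2$ and let $J=\max\{1,\lceil\log_bn_2\rceil\}$. The slots of each user are arranged in levels $0,\dots,J$.
\begin{itemize}
\item Level $\ell<J$ has $d_\ell=b^\ell$ slots, whose columns are drawn independently and uniformly from $[n_2]$.
\item Level $J$ has $d_J=n_2$ slots, one for each column.
\item The slot at level $0$ has weight $1/2$, and each slot at level $\ell\ge1$ has weight $1/(2Jd_\ell)$.
\end{itemize}
The columns are drawn once, independently across users and of the data, and are published in the first report. Hence the mechanism lies in $\Q^{\mathrm{node}}$. Since $b^{J-1}\le n_2$, we have $q\le3n_1n_2$. Let $\G_0$ be the set of the $n_1$ coordinates at level $0$.

\begin{thm}\label{thm:main}
Let the bipartite IBNs $A(t)$ satisfy Assumption~\ref{asp}, and use the mechanism with persistent samples. There is an absolute constant $C$ such that, if
\begin{equation}\label{eq:snr}
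\kappa_0^2\rho^2\Delta\alpha^2\ge C\bigg\{\sqrt{\frac\lambda{n_1}}+\frac{bJ\lambda\log(2n_1n_2)}{n_1}\bigg\},
\end{equation}
then with probability at least $1-\delta$ the output of \textup{PBS}$(\G_0,\min\{q,\lceil2b\lambda\rceil\})$ satisfies
\[
\widehat K=K\quad\text{and}\quad\max_k|\widehat\eta_k-\eta_k|\le C\Delta\log\Big(\frac{K+1}\delta\Big)\Big(\frac JS+\frac{n_1}{S^2}\Big).
\]
\end{thm}

Take $b=2$ and fix $\delta$. For all $n_1$ and $n_2$, condition \eqref{eq:snr} is then within a factor of order $\log(2n_2)\log(2n_1n_2)$ of \eqref{eq:infeasible}, and the error is within a factor of order $\log(2n_2)$ of \eqref{eq:rate}. With moderately many users these factors disappear.

\begin{cor}\label{cor}
Fix $\delta$ and let $T\ge4\Delta$. The constants below may depend on $\delta$, and in (b) also on $\zeta$.

(a) If $n_1\ge L\log^4(2n_1n_2)$ and $b=2$, then \eqref{eq:snr} reduces to $\kappa_0^2\rho^2\Delta\alpha^2\gtrsim\sqrt{L/n_1}$.

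(b) If $n_1\ge L^3$, $n_2\le n_1^\zeta$ for some $\zeta\ge1$, and $b=\lceil n_1^{1/4}\rceil$, then the same reduction holds, and the error bound is of order \eqref{eq:rate} with $p=n_1$.
\end{cor}

\section{Conclusion}

The table gives the critical order of $\kappa_0^2\rho^2\Delta\alpha^2$ when $n_1=n_2=n\ge L^3$. The last column is exact up to constants, and in each row the minimax localisation error is \eqref{eq:rate}.

\begin{center}
\begin{tabular}{lccc}
\toprule
& Lower bound in \cite{LBY} & Upper bound in \cite{LBY} & This paper\\
\midrule
Edge LDP & $1/n$ & $\log^{2+\xi}(T)/n$ & $\sqrt L/n$\\
Node LDP & $1/\sqrt n$ & $\log^{2+\xi}(Tn)$ & $\sqrt{L/n}$\\
Node LDP, non-interactive & $1/\sqrt n$ & $\log^{2+\xi}(Tn)$ & $\sqrt L$\\
\bottomrule
\end{tabular}
\end{center}

Two questions about logarithmic factors remain for $\Q^{\mathrm{node}}$. We have not determined the exact transition when $n_1$ is only polylogarithmic. Nor do we know whether a factor such as $J$ is needed in the localisation rate outside the range of Corollary~\ref{cor}(b).

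\appendix

\section[Proofs of the lower bounds]{Proofs for Section~\ref{sec:lower}}

Put $\epsilon=\kappa_0\rho$ and $\gamma=4\epsilon$, so that $\gamma+\epsilon\le\rho$. For a distribution $\nu$ on $\{0,1\}^d$, let $P^\nu$ be the law of a record that is drawn from $\nu$ with probability $\gamma$ and is the zero vector otherwise. We write $P^x$ when $\nu$ is the point mass at $x$, and $QP$ for the output law of a channel $Q$ with input law $P$. Both proofs rely on Lemma~\ref{lem:owner}, which concerns a single owner and is proved at the end of this appendix.

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
\textbf{Step 1: reduction to non-interactive channels.} For $\Q^{\mathrm{ni}}$, the records have $d=n_2$ bits. For $\Q^{\mathrm{edge}}$, they have $d=1$ bit. For $\Q^{\mathrm{node}}$, we restrict attention to rows whose entries are all equal, so that again $d=1$. In every case $p=Nd$. Moreover, if the mean of every record moves by at least $\epsilon\sqrt d$ in Euclidean norm, then $\Theta$ moves by at least $\epsilon\sqrt{n_1n_2}$ in Frobenius norm.

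When $d=1$, we remove interaction by an argument of \cite{KOV}. Fix an owner, a time and a history, and let $Q_0,Q_1$ be the two possible output laws. By \eqref{eq:ldp}, $R_x=(e^\alpha Q_x-Q_{1-x})/(e^\alpha-1)$ is a probability measure for $x\in\{0,1\}$, and
\[
Q_x=\frac{e^\alpha}{1+e^\alpha}R_x+\frac1{1+e^\alpha}R_{1-x}.
\]
The whole transcript can therefore be simulated, report by report, from independent randomised responses of the bits. It thus suffices to treat randomised estimators based on $N$ owners who release $d$-bit records through fixed non-interactive channels.

\textbf{Step 2: construction.} Let $1\le W\le T/(4\Delta)$ be an integer. Divide $[T]$ into $W$ consecutive periods, of which the first $W-1$ have length $4\Delta$. Call the last $\Delta$ times of each of these $W-1$ periods a separator. During a separator, each record is the all-ones vector with probability $\rho$ and the zero vector otherwise.

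Let $\nu_{iw}$ be given by Lemma~\ref{lem:owner} for the channels of owner $i$ at the first $2\Delta$ times of period $w$. Take $j_w\in\{0\}\cup\{\Delta,\dots,2\Delta\}$ and $x_{iw}\in\{0,1\}^d$. In period $w$, let the record of owner $i$ have law $P^{x_{iw}}$ at the first $j_w$ times, and law $P^{\nu_{iw}}$ at the remaining times outside the separator. All records are independent.

Every segment has length at least $\Delta$, and all means are at most $\rho$. At either end of a separator, each coordinate of each mean moves by at least $\rho-\gamma\ge\epsilon$. From $P^{x_{iw}}$ to $P^{\nu_{iw}}$, the mean moves by at least $\gamma\sqrt d/4=\epsilon\sqrt d$. The distribution therefore lies in $\mathcal P$ and has
\[
K=2(W-1)+|\{w:j_w\ne0\}|
\]
change points, whose locations do not depend on $(x_{iw})$.

Now draw $x_{iw}\sim\nu_{iw}$ independently. The reports then have law $\bigotimes_wM_{w,j_w}$, where $M_{w,j}$ is the law of the reports in period $w$ when $j_w=j$. Since $1+\chi^2$ is multiplicative over owners and $N\gamma^2\alpha^2\Delta=16S$, Lemma~\ref{lem:owner} gives
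\begin{equation}\label{eq:chi}
\log\{1+\chi^2(M_{w,2\Delta},M_{w,0})\}\le256\,C_1\min\{S,S^2/p\}\le C_0\I(p),
\end{equation}
with $C_0=512C_1$. We take $c=1/(10C_0)$.

\textbf{Step 3: part (a).} Let $W=\lfloor T/(4\Delta)\rfloor$. Let $M$ be the law of the reports when every $j_w=0$. Let $\bar M$ be their law when $j_w=2\Delta$ for one uniformly chosen $w$, and $j_w=0$ for the others. The values of $K$ under $M$ and $\bar M$ differ by one. Under $M$, the likelihood ratios of different periods are independent with mean one, so
\[
\chi^2(\bar M,M)=\frac1{W^2}\sum_w\chi^2(M_{w,2\Delta},M_{w,0})\le\frac{e^{C_0\I(p)}-1}W\le1.
\]
The last inequality uses $T/\Delta\le4(W+1)\le(W+1)^3$. Hence $\TV(\bar M,M)\le\frac12\sqrt{\chi^2(\bar M,M)}\le\frac12$, and any $\widehat K$ errs with probability at least $1/4$ under $M$ or $\bar M$. Both laws are mixtures over $\mathcal P$, which proves (a).

\textbf{Step 4: part (b).} We may assume that $r\ge1$. Let $W=\lceil\bar K/3\rceil$ and $F_w(j)=\KL(M_{w,j},M_{w,0})$. The ratio $dM_{w,j}/dM_{w,0}$ depends only on the reports at the first $j$ times of the period. For $j'\ge j$, these reports have the same law under $M_{w,j'}$ as under $M_{w,j}$. Consequently
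\[
\KL(M_{w,j'},M_{w,j})=F_w(j')-F_w(j).
\]
We have $F_w(\Delta)\ge0$, and $F_w(2\Delta)\le C_0\I(p)$ by \eqref{eq:chi} and Jensen's inequality. The interval $[\Delta,2\Delta]$ contains $\lfloor\Delta/r\rfloor\ge\Delta/(2r)$ consecutive steps of length $r$. So there is $j_w^*\in\{\Delta,\dots,2\Delta-r\}$ with
\begin{equation}\label{eq:kl}
\KL(M_{w,j_w^*+r},M_{w,j_w^*})\le2C_0r\I(p)/\Delta\le\tfrac15\log(\bar K+1).
\end{equation}

Let $M^{(0)}$ be the law of the reports when $j_w=j_w^*$ for all $w$. For $w\in[W]$, obtain $M^{(w)}$ from it by increasing $j_w$ by $r$. Each of these hypotheses has $3W-2\le\bar K$ change points. Let $E_w$ be the event that the estimator returns this number of points, with maximal error less than $r/2$ relative to hypothesis $w$. Any two hypotheses differ by $r$ in some $\eta_k$, so $E_0,\dots,E_W$ are disjoint.

Suppose that $M^{(w)}(E_w)>3/4$ for every $w$. Then $M^{(0)}(E_w)\le1/(4W)$ for some $w\ge1$. The data processing inequality, applied to the indicator of $E_w$, gives
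\[
\KL(M^{(w)},M^{(0)})\ge\tfrac34\log(4W)-\log2\ge\tfrac12\log(2W)\ge\tfrac14\log(\bar K+1),
\]
where we used $4W^2\ge3W+1\ge\bar K+1$. This contradicts \eqref{eq:kl}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:snap}]
Fix $Q\in\Q^{\mathrm{snap}}$ and let $d=n_2$. We choose $\nu_1,\dots,\nu_{n_1}$ in turn. Let $\widetilde Q_{i,t}(\cdot\,|\,x)$ be the law of $(Z_1(t),\dots,Z_i(t))$ when the rows $i'<i$ are independent with laws $P^{\nu_{i'}}$ and row $i$ equals $x$. This is an $\alpha$-LDP channel in $x$. Let $\nu_i$ be given by Lemma~\ref{lem:owner} for $\widetilde Q_{i,1},\dots,\widetilde Q_{i,2\Delta}$.

Under the null hypothesis, row $i$ has law $P^{\nu_i}$ at all times. Under the alternative, draw $x_i\sim\nu_i$ independently, and give row $i$ the law $P^{x_i}$ for $t\le2\Delta$ and $P^{\nu_i}$ afterwards. As in Step~2 above, these are mixtures over $\mathcal P$, with $K=0$ and $K=1$ respectively. Write $M$ and $\bar M$ for the two laws of the reports.

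Let $f_{i,t}^x$ be the conditional likelihood ratio of $Z_i(t)$ given $Z_1(t),\dots,Z_{i-1}(t)$, for the input law $P^x$ against $P^{\nu_i}$. Because the $x_i$ are independent,
\[
\frac{d\bar M}{dM}=\prod_{i=1}^{n_1}(1+u_i),\qquad\text{where}\quad1+u_i=\sum_x\nu_i(x)\prod_{t\le2\Delta}f_{i,t}^x.
\]
The variable $u_i$ is a function of the reports of users $1,\dots,i$. Under $M$, it has mean zero given all reports of users $1,\dots,i-1$. Thus the $u_i$ are orthogonal. Snapshots are independent under $M$, so $\E_Mu_i^2$ is exactly the $\chi^2$-divergence in Lemma~\ref{lem:owner} for the channels $\widetilde Q_{i,t}$. Therefore, for $c$ small enough,
\[
\varsigma:=\sum_i\E_Mu_i^2\le n_1\{e^{256C_1c^2/n_1}-1\}\le e^{256C_1c^2}-1\le1/16.
\]

For any numbers $u_i\ge-1$,
\[
\Big\{1-\prod_i(1+u_i)\Big\}_+\le\Big|\sum_iu_i\Big|+4\sum_iu_i^2.
\]
Indeed, the right-hand side exceeds one if some $|u_i|>1/2$. Otherwise $\log(1+u_i)\ge u_i-u_i^2$ for all $i$, and the product is at least $1+\sum_iu_i-\sum_iu_i^2$. Taking expectations under $M$ gives $\TV(\bar M,M)\le\sqrt\varsigma+4\varsigma\le1/2$, and the claim follows.
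\end{proof}

\begin{lemma}\label{lem:tilt}
Let $\Phi$ map $\{0,1\}^d$ into a real Hilbert space $\mathbb H$, with $\|\Phi(x)\|\le B$ for all $x$, where $B>0$. There is a distribution $\nu$ on $\{0,1\}^d$ such that $X\sim\nu$ satisfies

(i) $\|x-\E X\|\ge\sqrt d/4$ for all $x\in\{0,1\}^d$;

(ii) $\E\exp\ip u{\Phi(X)-\E\Phi(X)}\le\exp(2B^2\|u\|^2/d)$ for all $u\in\mathbb H$.
\end{lemma}

\begin{proof}
Let $\nu_0$ be uniform on $\{0,1\}^d$, let $\Lambda(\theta)=\log\int e^{\ip\theta\Phi}\,d\nu_0$, and put $\omega=d/(4B^2)$. The function $\Lambda$ depends only on the projection of $\theta$ onto a finite-dimensional subspace, and $\Lambda(\theta)\le B\|\theta\|$. Hence $\Lambda(\theta)-\|\theta\|^2/(2\omega)$ has a global maximiser $\theta$ in $\mathbb H$. Define $d\nu=e^{\ip\theta\Phi-\Lambda(\theta)}d\nu_0$ and $\bar\Phi=\int\Phi\,d\nu$. The first-order condition is $\theta=\omega\bar\Phi$. By maximality,
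\[
\log\E e^{\ip u{\Phi(X)}}=\Lambda(\theta+u)-\Lambda(\theta)\le\frac{\|\theta+u\|^2-\|\theta\|^2}{2\omega}=\ip u{\bar\Phi}+\frac{\|u\|^2}{2\omega},
\]
which is (ii).

Comparing $\theta$ with $0$ gives $\Lambda(\theta)\ge\|\theta\|^2/(2\omega)$, so
\[
\KL(\nu,\nu_0)=\ip\theta{\bar\Phi}-\Lambda(\theta)\le\omega\|\bar\Phi\|^2/2\le d/8.
\]
Subadditivity of entropy and Pinsker's inequality give $\KL(\nu,\nu_0)\ge2\sum_j(\E X_j-1/2)^2$. Thus $\E X$ lies within $\sqrt d/4$ of the centre of the cube. Every vertex is at distance $\sqrt d/2$ from the centre, which proves (i).
\end{proof}

\begin{lemma}\label{lem:owner}
Let $Q_1,\dots,Q_{2\Delta}$ be $\alpha$-LDP channels on $\{0,1\}^d$, and let $\sigma=\gamma^2\alpha^2\Delta$. There is a distribution $\nu$ with property (i) of Lemma~\ref{lem:tilt} such that, for an absolute constant $C_1$,
\[
\log\bigg\{1+\chi^2\Big(\sum_x\nu(x)\bigotimes_tQ_tP^x,\ \bigotimes_tQ_tP^\nu\Big)\bigg\}\le C_1\min\{\sigma,\sigma^2/d\}.
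\]
\end{lemma}

\begin{proof}
Let $\pi_t=Q_t(\cdot\,|\,0)$ and $\Phi_t(x)=dQ_t(\cdot\,|\,x)/d\pi_t-1$. This function has $\pi_t$-integral zero and takes values in $[e^{-\alpha}-1,e^\alpha-1]\subset[-2\alpha,2\alpha]$. In $\mathbb H=\bigoplus_tL^2(\pi_t)$, the vector $\Phi(x)=(\Phi_t(x))_t$ therefore has squared norm at most $B^2=8\alpha^2\Delta$. Take $\nu$ from Lemma~\ref{lem:tilt}, and put $\bar\Phi=\int\Phi\,d\nu$ and $\Psi=\Phi-\bar\Phi$.

With respect to $\pi_t$, the law $Q_tP^\nu$ has density $g_t=1+\gamma\bar\Phi_t\ge e^{-1}$, and $Q_tP^x$ has density $g_t+\gamma\Psi_t(x)$. For independent $X,X'\sim\nu$, we obtain
\begin{align*}
1+\chi^2&=\E\prod_t\int\frac{\{g_t+\gamma\Psi_t(X)\}\{g_t+\gamma\Psi_t(X')\}}{g_t}\,d\pi_t\\
&=\E\prod_t\Big\{1+\gamma^2\int\frac{\Psi_t(X)\Psi_t(X')}{g_t}\,d\pi_t\Big\}\le\E\exp\ip{u(X')}{\Psi(X)},
\end{align*}
where $u(X')=(\gamma^2\Psi_t(X')/g_t)_t$. The inequality holds because every factor is non-negative and $1+y\le e^y$.

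Now $\|\Psi(X)\|\le2B$ and $\|u(X')\|\le2e\gamma^2B$. By the Cauchy--Schwarz inequality, the last expectation is at most $\exp(4e\gamma^2B^2)$. By Lemma~\ref{lem:tilt}(ii), applied conditionally on $X'$, it is also at most $\exp(8e^2\gamma^4B^4/d)$. Since $\gamma^2B^2=8\sigma$, the proof is complete.
\end{proof}

\section[Proofs of the upper bounds]{Proofs for Section~\ref{sec:upper}}

We first analyse Algorithm~\ref{alg} for general sub-Gaussian inputs. The probability bounds that we use are collected in Section~\ref{sec:prob}. Note that $h\ge\Delta/20$, $a\ge\alpha/3$ and $K\le T/\Delta$.

\begin{lemma}\label{lem:generic}
Let $Y(1),\dots,Y(T)$ be independent sub-Gaussian vectors whose means $\mu(t)$ are constant on each $[\eta_{k-1},\eta_k)$, where $\eta_k-\eta_{k-1}\ge\Delta$ for $k\in[K+1]$. Put $\beta_k=\sqrt{h/2}\,\{\mu(\eta_k)-\mu(\eta_k-1)\}$. Let $\Gamma\ge512\lambda$, and suppose that for each $k\in[K]$ the vector $\beta=\beta_k$ satisfies at least one of the following:

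\textup{(D)} $\|\beta_\G\|^4/(\|\beta_\G\|^2+|\G|)\ge\Gamma$;

\textup{(S)} $\|\beta_\cH\|^2\ge\max\{\Gamma,\,128s\log(eq)\}$ for some $\cH\subset[q]$ with $|\cH|\le s$.

\noindent Then, with probability at least $1-\delta/2$, \textup{PBS}$(\G,s)$ returns $\widehat K=K$ points, and $|\widehat\eta_k-\eta_k|\le1024\,h\log(24K/\delta)/\Gamma$ for all $k\in[K]$.
\end{lemma}

\begin{proof}
Let $m_k=\lceil\eta_k/h\rceil$, so that $\eta_k\in I_{m_k}$. Since $\Delta\ge10h$, we have $11\le m_k\le\lfloor T/h\rfloor-9$, and consecutive $m_k$ differ by at least $10$.

\textbf{Step 1: a good event.} Suppose that $|m-m_k|>2$ for all $k$. Then $V_{m,m}$ is sub-Gaussian, centred and independent of $U_{m,m}$. Hence $\psi_{m,m}\le\tau$ except with probability $2e^{-\lambda}$.

Next fix $k$, and let $(m,m')$ be either $(m_k,m_k)$ or one of the three pairs $(m,m+2)$ with $m_k-2\le m\le m_k$. We drop the subscripts and put $V^+=\sqrt{h/2}\,(\bar Y_{m'+2}+\bar Y_{m-2})$. Blocks $m-2$ and $m-1$ lie in $[\eta_{k-1},\eta_k)$, while blocks $m'+1$ and $m'+2$ lie in $[\eta_k,\eta_{k+1})$. Thus $\E U=\E V=\beta_k$. The vectors $U$, $V$ and $V^+$ are sub-Gaussian, and $U$ is independent of $(V,V^+)$. By Lemma~\ref{lem:direction} and the sub-Gaussian tail bound, except with probability $10e^{-\lambda}$,
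\[
\max_j\ip{v_j(U)}{\beta_k}\ge\frac{\sqrt\Gamma}4,\qquad\max_j|\ip{v_j(U)}{V-\beta_k}|\le\tau,\qquad\max_j|\ip{v_j(U)}{V^+-\E V^+}|\le\tau.
\]
Since $\sqrt\Gamma\ge16\tau$, these bounds imply
\begin{equation}\label{eq:good}
\psi\ge\frac{\sqrt\Gamma}4-\tau>\tau,\qquad\ip{\widehat v}{\beta_k}\ge\psi-\tau\ge\frac{\sqrt\Gamma}8\ge2\tau,\qquad|\ip{\widehat v}{V^+-\E V^+}|\le\tau.
\end{equation}
There are at most $20T/\Delta$ indices of the first kind and $4K$ pairs of the second. So all these events hold except with probability $80(T/\Delta)e^{-\lambda}=\delta/4$.

\textbf{Step 2: the number of change points.} On this good event, $\mathcal F$ contains every $m_k$ and is contained in $\bigcup_k\{m_k-2,\dots,m_k+2\}$. Elements of different windows in this union differ by at least $6$. The loop therefore selects exactly the first element of $\mathcal F$ in each window, and this element lies in $\{m_k-2,m_k-1,m_k\}$. In particular $\widehat K=K$.

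\textbf{Step 3: localisation.} Fix $k$ and a deterministic $m\in\{m_k-2,m_k-1,m_k\}$. Let $v$, $y$ and the minimiser $\widehat t$ be computed as in the loop. Condition on the data outside $I_m\cup I_{m+1}\cup I_{m+2}$. These data determine $v$, $y$ and whether \eqref{eq:good} holds for the pair $(m,m+2)$. Suppose that it holds, and put
\[
g=\ip v{\mu(\eta_k)-\mu(\eta_k-1)}=\sqrt{2/h}\,\ip v{\beta_k}>0.
\]
Then $g^2\ge\Gamma/(32h)$. Also, $y$ is within $\tau/\sqrt{2h}\le g/4$ of $\ip v{\mu(\eta_k)+\mu(\eta_k-1)}/2$. For $u$ in the three blocks, the variables $X_u=\ip v{Y(u)}-y$ are thus independent and sub-Gaussian, with mean at most $-g/4$ when $u<\eta_k$ and at least $g/4$ when $u\ge\eta_k$.

Let $r>0$. If $\widehat t\ge\eta_k+r$, then $\Sigma_j:=\sum_{u=\eta_k}^{\eta_k+j-1}X_u\le0$ for some $j\ge r$. For $u\ge\eta_k$ we have $\E e^{-gX_u/4}\le e^{-g^2/32}$, so $\exp(-g\Sigma_j/4+jg^2/32)$ is a non-negative supermartingale started at one. By the maximal inequality, $\widehat t\ge\eta_k+r$ has conditional probability at most $e^{-rg^2/32}$. The same argument, run backwards in time with $-X_u$, applies to $\widehat t\le\eta_k-r$.

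Hence $|\widehat t-\eta_k|\ge r$ has conditional probability at most $2e^{-r\Gamma/(1024h)}$. Take $r=1024\,h\log(24K/\delta)/\Gamma$. A union bound over the $3K$ choices of $(k,m)$ adds $\delta/4$ to the failure probability.
\end{proof}

In the next three proofs we use the fact that, if $R\ge c'S$ with $c'\in(0,1]$, then $R^2/(R+p)\ge(c')^2\I(p)$.

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
The coordinates of $Y(t)$ are independent and lie in $[0,2]$, so $Y(t)$ is sub-Gaussian by Hoeffding's lemma. Their means are $1-a+2a\Theta_{ij}(t)$. Since $n^2\ge N$,
\[
\|\beta_k\|^2=2ha^2\sum_{i\le j}(D_k)_{ij}^2\ge ha^2\|D_k\|_{\mathrm F}^2\ge S/180.
\]
Thus (D) holds with $\Gamma=180^{-2}\I(N)$, and $\Gamma\ge512\lambda$ if $C$ is large enough. Lemma~\ref{lem:generic} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ni}]
Consider any fixed choice of slots in \eqref{eq:slots}. By Lemma~\ref{lem:channel} and the independence of the rows, the vectors $Y(t)$ are independent and sub-Gaussian, with
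\[
\E Y_{iu}(t)=a\sqrt{w_u/(2\pi)}\,\{2\Theta_{i,j_{iu}}(t)-1\}.
\]
These means are constant between change points, and
\begin{equation}\label{eq:beta}
(\beta_k)_{iu}^2=\frac{ha^2}\pi\,w_u(D_k)_{i,j_{iu}}^2\ge\frac{\Delta\alpha^2}{600}\,w_u(D_k)_{i,j_{iu}}^2.
\end{equation}
For the non-interactive mechanism, this gives $\|\beta_k\|^2\ge\Delta\alpha^2\|D_k\|_{\mathrm F}^2/(600n_2)\ge S/600$. So (D) holds with $\Gamma=600^{-2}\I(n_1n_2)$, which is at least $512\lambda$ if $C$ is large enough. Lemma~\ref{lem:generic} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability at least $1-Ke^{-\lambda}\ge1-\delta/2$, the sampled columns satisfy the conclusion of Lemma~\ref{lem:sketch} for each of $D_1,\dots,D_K$. Condition on such columns. They are independent of the data, so the vectors $Y(t)$ are conditionally independent and sub-Gaussian, and \eqref{eq:beta} holds. Let $s=\min\{q,\lceil2b\lambda\rceil\}$. Since $\Delta\alpha^2\|D_k\|_{\mathrm F}^2/n_2\ge S$, each $k$ satisfies
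\[
\|(\beta_k)_{\G_0}\|^2\ge\frac S{4800}\qquad\text{or}\qquad\max_{|\cH|\le s}\|(\beta_k)_\cH\|^2\ge\frac S{4800J}.
\]

Put $\Gamma=4800^{-2}S^2/(JS+n_1)$. Condition \eqref{eq:snr} says that $S\ge C\{\sqrt{n_1\lambda}+bJ\lambda\log(2n_1n_2)\}$. Recall that $q\le3n_1n_2$. For $C$ large enough, it follows that $\Gamma\ge512\lambda$ and $S/(4800J)\ge128s\log(eq)$.

The first alternative implies (D), because $|\G_0|=n_1$ and $4800^{-2}\I(n_1)\ge\Gamma$. The second implies (S), because $S/(4800J)\ge\Gamma$. Lemma~\ref{lem:generic} now applies, with $1/\Gamma=4800^2(J/S+n_1/S^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We have $\lambda\asymp L$. In (a), $bJ\lesssim\log(2n_2)$, so $bJL\log(2n_1n_2)\lesssim L\log^2(2n_1n_2)\le\sqrt{n_1L}$. In (b), $n_1>1$ gives $b\ge2$, and $J\le\lceil4\zeta\rceil$. Since $\sqrt L\le n_1^{1/6}$, we get $bJL\log(2n_1n_2)\lesssim n_1^{5/12}\log(2n_1)\sqrt L\lesssim\sqrt{n_1L}$.
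\end{proof}

\subsection{Probability bounds}\label{sec:prob}

\begin{lemma}\label{lem:channel}
Let $x$ be any random unit vector, and let $Z$ be drawn from \eqref{eq:channel} given $x$. Then $\E Z=a\sqrt{2/\pi}\,\E x$, and $Z/2$ is sub-Gaussian.
\end{lemma}

\begin{proof}
Let $G$ be a standard Gaussian vector. For a fixed unit vector $x$ we have $\E\{G\,\mathrm{sign}\ip Gx\}=\sqrt{2/\pi}\,x$, which gives the mean. The marginal density of $Z$ is $\phi$ plus an odd function, so $\ip uZ$ and $\ip uG$ have the same even moments. With $Z'$ an independent copy of $Z$, Jensen's inequality gives
\[
\E e^{\ip u{Z-\E Z}/2}\le\E e^{\ip u{Z-Z'}/2}=\sum_{k\ge0}\frac{\E\{\ip u{Z-Z'}/2\}^{2k}}{(2k)!}\le\sum_{k\ge0}\frac{\E\ip uG^{2k}}{(2k)!}=e^{\|u\|^2/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sketch}
Fix a non-zero $D\in\R^{n_1\times n_2}$ and let $\mathcal E=\|D\|_{\mathrm F}^2/n_2$. With probability at least $1-e^{-\lambda}$ over the persistent samples, either
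\[
\sum_{(i,u)\in\G_0}w_uD_{i,j_{iu}}^2\ge\frac{\mathcal E}8,\qquad\text{or}\qquad\sum_{(i,u)\in\cH}w_uD_{i,j_{iu}}^2\ge\frac{\mathcal E}{8J}\ \text{ for some $\cH$ with }|\cH|\le\lceil2b\lambda\rceil.
\]
\end{lemma}

\begin{proof}
Let $\vartheta=\mathcal E/(8\lambda)$. Let $\ell(i,j)$ be the least $\ell\in\{0,\dots,J-1\}$ with $D_{ij}^2\le\vartheta b^\ell$, and set $\ell(i,j)=J$ if there is none. For a slot $u$ at level $\ell$, define
\[
X_{iu}=d_\ell^{-1}D_{i,j_{iu}}^2\,1\{\ell(i,j_{iu})=\ell\}.
\]
These variables are independent and non-negative. Their sum over the slots of user $i$ at level $\ell$ has mean $n_2^{-1}\sum_jD_{ij}^21\{\ell(i,j)=\ell\}$, so $\sum_{i,u}\E X_{iu}=\mathcal E$.

At level $J$ the variables are deterministic. At the other levels $X_{iu}\le\vartheta$. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we see that in both cases $\E e^{-y(X_{iu}-\E X_{iu})}\le\exp(y^2\vartheta\,\E X_{iu}/2)$ for $y\ge0$. Markov's inequality with $y=1/(2\vartheta)$ yields
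\[
\mP\Big(\sum_{i,u}X_{iu}\le\mathcal E/2\Big)\le e^{-\mathcal E/(8\vartheta)}=e^{-\lambda}.
\]

Suppose that $\sum_{i,u}X_{iu}>\mathcal E/2$. If level $0$ contributes at least $\mathcal E/4$, the first alternative holds. Otherwise the levels $\ell\ge1$ contribute at least $\mathcal E/4$. Each non-zero term at such a level exceeds $\vartheta b^{\ell-1}/d_\ell\ge\vartheta/b$, because $d_\ell\le b^\ell$. Let $\cH$ index all these non-zero terms if there are at most $\lceil2b\lambda\rceil$ of them, and any $\lceil2b\lambda\rceil$ of them otherwise. Since $2\lambda\vartheta=\mathcal E/4$, in either case $\sum_\cH X_{iu}\ge\mathcal E/4$. Finally, $w_uD_{i,j_{iu}}^2=X_{iu}/(2J)$ on $\cH$, which gives the second alternative.
\end{proof}

\begin{lemma}\label{lem:direction}
Let $U\in\R^q$ be sub-Gaussian with mean $\beta$, and let $\Gamma\ge512\lambda$. If $\beta$ satisfies \textup{(D)} or \textup{(S)}, then $\max_{j\in\{1,2\}}\ip{v_j(U)}\beta\ge\sqrt\Gamma/4$ with probability at least $1-2e^{-\lambda}$.
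\end{lemma}

\begin{proof}
Let $\varepsilon=U-\beta$, and let $G$ be an independent standard Gaussian vector. For any fixed $\cH\subset[q]$,
\[
\E e^{\|\varepsilon_\cH\|^2/4}=\E e^{\ip{G_\cH}\varepsilon/\sqrt2}\le\E e^{\|G_\cH\|^2/4}=2^{|\cH|/2}.
\]
By Markov's inequality,
\begin{equation}\label{eq:norm}
\mP(\|\varepsilon_\cH\|^2>2|\cH|+4y)\le e^{-y}\quad\text{for all }y>0.
\end{equation}

Under (D), put $R=\|\beta_\G\|^2$, so that $R\ge\Gamma\ge8\lambda$. Except with probability $2e^{-\lambda}$, we have $\ip\varepsilon{\beta_\G}\ge-\sqrt{2\lambda R}\ge-R/2$ and $\|\varepsilon_\G\|^2\le2|\G|+4\lambda$. Then $\ip{U_\G}\beta\ge R/2$ and $\|U_\G\|^2\le2R+4|\G|+8\lambda\le4(R+|\G|)$. Hence
\[
\ip{v_1(U)}\beta\ge\frac R{4\sqrt{R+|\G|}}\ge\frac{\sqrt\Gamma}4.
\]

Under (S), let $\cH$ be the set given there and put $R=\|\beta_\cH\|^2$. Apply \eqref{eq:norm} with $y=\lambda+s\log q$ to each of the at most $q^s$ sets of size $s$. Except with probability $e^{-\lambda}$, every $\cH'$ with $|\cH'|\le s$ then satisfies $\|\varepsilon_{\cH'}\|^2\le4s\log(eq)+4\lambda\le R/16$. On this event,
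\[
\ip{v_2(U)}\beta=\|U_{\cH(U)}\|-\ip{v_2(U)}\varepsilon\ge\|U_\cH\|-\frac{\sqrt R}4\ge\frac{\sqrt R}2\ge\frac{\sqrt\Gamma}2.\qedhere
\]
\end{proof}

\end{document}
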